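# Cauchy noise removes spurious local minima: global optimization of random matrix models via subordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy noise loss fits the spectrum of an unknown matrix to a single sample of a random matrix model. It is a non-convex function of as many variables as the matrix has eigenvalues, and whether descent finds its minimum was left open. We show that the answer is governed by the scale $\gamma$ of the Cauchy noise.

Above a threshold that does not depend on the dimension, the population loss has no spurious local minimum. For arbitrary data, every local minimum attains the optimal excess loss up to a factor $1+O(1/\gamma)$. Projected stochastic gradient descent approaches this level in a number of steps that is polynomial in the inverse accuracy and independent of the dimension. These results cover the compound Wishart model, the signal-plus-noise model, and free deconvolution with any bounded noise.

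The order of the threshold is sharp: at smaller scales there are strict local minima that miss a positive fraction of the signal. For the signal-plus-noise model, learning the noise level removes, at every scale, all macroscopic traps at which that level is positive.

## 1. Introduction

Free probability computes the spectrum of a large random matrix from the deterministic matrices that enter it. Statistics asks for the reverse. The most direct approach is to guess the unknown eigenvalues $v_1,\dots,v_n$, compute the spectrum that they predict, and move them downhill until the prediction fits the sample.

Hayase [14] turned this into a general method. The predicted and observed spectra are both smoothed by a Cauchy noise of scale $\gamma$, and their cross-entropy is minimized by stochastic gradient descent. The method works in experiments. The first two problems posed at the end of [14] are how to choose $\gamma$, and whether the algorithm can be trusted although its loss is not convex. We show that the answer to the second depends on the first.

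**Non-convexity.** A true parameter with distinct coordinates gives $n!$ isolated global minimizers. So the loss is not convex at any scale. Nor is it well conditioned: the $k$-th moment enters with a weight that is exponentially small in $k$, and $n$ moments are needed to determine $v$. A perturbation argument for fixed $n$ therefore says nothing about large matrices.

**Moving Zeros.** The gradient of the loss is $(f(v_i))_i$ for a single analytic function $f$. Let $D$ be the difference between the distribution functions of the current and the true parameter. Unless $D=0$, the integral $\int fD$ is negative for large $\gamma$.

At a local minimum we move the zeros of $f$ and obtain a function $\tilde f$ with $\tilde fD\ge0$. The second-order condition is exactly what prevents one zero from being needed twice. The zeros travel along disjoint intervals, so $\tilde f/f$ is close to $1$ far from the real axis, however many zeros have moved. Cauchy noise of large scale sees only that region. Hence $\int\tilde fD$ is negative too, a contradiction.

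**Our Contribution.**

The main result is Theorem 4.1. It excludes spurious local minima above a dimension-free scale, in the original parameters and for every finite $n$. No separation or sparsity of the true spectrum is assumed, and the data need not come from the model.

The second is global convergence. A gradient flow converges from every interior starting point with distinct coordinates (Theorem 4.5), and stochastic gradient descent has a dimension-free rate (Theorem 4.6).

The third is a converse. Below a scale of the same order, the landscape has traps in arbitrarily large dimension (Theorem 4.3).

The last concerns the noise level of the signal-plus-noise model. Fixing it at its true value permits traps, whereas learning it removes all macroscopic ones with positive noise level (Theorem 4.4).

## 2. Related Work

Hayase proved that the empirical loss approaches its deterministic version uniformly [14], and that the two basic models are identifiable [15]. These results concern global minimizers. So does the consistency theory of QuEST [20], another non-convex fit of population eigenvalues.

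Other methods avoid a direct fit. They use a convex program over a grid of weights [12], moments [19], or an inversion of transforms [1, 6, 24]. We do not claim better statistical accuracy than these methods. Our subject is the direct fit, for which we know of no earlier global guarantee.

Without matrix noise, the problem is maximum likelihood for a mixture with equal weights. Srebro [22] asked whether the population likelihood of Gaussian mixtures has spurious local maxima. For two components it does not [8, 23], but for three or more it can [16]. Katsevich and Bandeira [18] showed that, for a fixed mixture and noise tending to infinity, likelihood maximization becomes successive moment matching. Together with Arnol'd's work on power sums [2], this is the closest precedent for Theorem 4.1. It gives no threshold that is uniform in $n$. Mean-field results such as [7] allow the weights to vary and use convexity in the underlying measure. Here the weights are fixed and the model is nonlinear in that measure.

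Our argument is related to the counting of sign changes in total positivity [17], to uniqueness proofs for rational models [3], and to the angle estimates for zeros in [4]. The Cauchy kernel is not totally positive, and Lemma 5.2 serves as a substitute that survives nonlinear perturbation. The first step in our analysis of stochastic gradient descent is due to Davis and Drusvyatskiy [9].

## 3. Random Matrix Models

**Basic Notation.** We write $G_\mu(z)=\int(z-s)^{-1}\mu(ds)$ and $P(x)=\gamma/(\pi(x^2+\gamma^2))$. Parameters lie in an interval $I=[\alpha,\beta]$, and $M=\max(|\alpha|,|\beta|)$. For $v\in I^n$, put $\nu_v=n^{-1}\sum_i\delta_{v_i}$. The Wasserstein distance is $W_1$. Square brackets, as in $f[a,b]$, denote divided differences.

### 3.1. Subordinated Models

Let $Z$ be a real or complex $p\times d$ Ginibre matrix with entries of variance $1/d$, and let $c=p/d\ge1$.

The *compound Wishart* (CW) model is $W=Z^*\operatorname{diag}(v)Z$, with $n=p$. Its free deterministic equivalent has a law $\mu(\nu)$ that depends only on $\nu=\nu_v$ and $c$. By [14], its Cauchy transform $G$ satisfies
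$$z=\frac1G+c\int\frac{s}{1-sG}\,\nu(ds).\tag{3.1}$$

The *signal-plus-noise* (SPN) model is $W=(A+\sigma Z)^*(A+\sigma Z)$. Here $n=d$, $I\subset[0,\infty)$, and $v$ lists the eigenvalues of $A^*A$. With $t=\sigma^2$, the corresponding equation [10] is
$$\frac{G}{1-tG}=G_\nu(\omega),\qquad \omega=z(1-tG)^2-t(c-1)(1-tG).\tag{3.2}$$
The noise level is fixed unless we say otherwise.

In both models $\mu(\nu)$ is defined for every $\nu$ on $I$ and every real $c\ge1$. It is the almost sure limit of the spectral distribution of $W$ when $\nu_v\to\nu$ and $p/d\to c$.

The two equations have a common form. Put
$$\psi_\nu(w)=\int\frac{sw}{w-s}\,\nu(ds)=w^2G_\nu(w)-w .$$

**Definition 3.1.** A map $\nu\mapsto\mu(\nu)$, from probability measures on $I$ to compactly supported probability measures, is a *subordinated model* if there are functions $\mathcal A(\zeta,m)$ and $\mathcal B(\zeta,m)$, independent of $\nu$, with the following properties.

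1. They are holomorphic near $\{0\}\times\{|m|\le2M\}$ and real at real points.
2. $\partial_m\mathcal B(0,m)$ is a constant $\kappa>0$.
3. For large $|z|$ we have $G_{\mu(\nu)}(z)=z^{-1}+z^{-2}\mathcal B(1/z,m)$, where $|m|\le 2M$ and
$$\omega=z+\mathcal A(1/z,m),\qquad m=\psi_\nu(\omega).$$

**Proposition 3.2.** *The CW and SPN models are subordinated. So is the law of $X+Y^*AY$ in a tracial $C^*$-probability space $(\mathfrak A,\tau)$, where $X=X^*$, $\tau(YY^*)=1$, and $A=A^*$ has law $\nu$ and is $*$-free from $\{X,Y\}$.*

The last family includes free additive and multiplicative convolution with any bounded noise. It also includes the identity $\mu(\nu)=\nu$, which gives ordinary Cauchy mixtures.

**Proposition 3.3.** *For each subordinated model there is $R\ge M$ such that every $\mu(\nu)$ is supported in $[-R,R]$ and, for $|z|\ge R$,*
$$G_{\mu(\nu')}(z)-G_{\mu(\nu)}(z)=\kappa\,k_{\nu,\nu'}(z)\,(G_{\nu'}-G_\nu)(\omega_\nu(z)),\tag{3.3}$$
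$$|\omega_\nu(z)-z|\le R,\qquad |k_{\nu,\nu'}(z)-1|\le R/|z|.\tag{3.4}$$
*The functions $\omega_\nu$ and $k_{\nu,\nu'}$ are holomorphic and real for real $z$. They are $W_1$-Lipschitz in the measures, uniformly in $z$.*

*For the CW and SPN models with $c\le c_1$ and $t\le M$, one can take $R=C(c_1)M$.*

We call such an $R$ a *range* of the model. Every larger number is also a range. By (3.3), the map $\nu\mapsto\mu(\nu)$ is injective. Both propositions are proved in Section 5.1.

### 3.2. The Excess Loss

The *data* is a compactly supported probability measure $\hat\mu$, typically the spectral distribution of one sample. Set
$$q=P*\hat\mu,\qquad u_v=P*\mu(\nu_v)=-\tfrac1\pi\operatorname{Im}G_{\mu(\nu_v)}(\,\cdot+i\gamma).$$
The Cauchy noise loss of [14] is $-\log u_v(x)$, where $x$ is drawn from $q$. Up to an additive constant, its expectation is the *excess loss*
$$\mathcal E(v)=\int q\log\frac{q}{u_v}\,dx\ \ge0 .$$
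We speak of the *population loss* when $\hat\mu=\mu(\nu_{v^*})$ for some $v^*\in I^n$. Since convolution with $P$ is injective, the zeros of the population loss are exactly the permutations of $v^*$.

**Definition 3.4.** A point $v\in I^n$ is *stable* if

1. $\partial_i\mathcal E(v)\ge0$ whenever $v_i<\beta$, and $\partial_i\mathcal E(v)\le0$ whenever $v_i>\alpha$;
2. $(\partial_i-\partial_j)^2\mathcal E(v)\ge0$ whenever $v_i=v_j\in(\alpha,\beta)$.

Every local minimum is stable. A point that satisfies (1) but not (2) is a strict saddle. In the SPN model, a local minimum with respect to the singular values of $A$ is also one with respect to their squares.

## 4. Algorithm

All results of this section are proved in Section 5.

### 4.1. Loss Function and Its Landscape

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Consider a subordinated model with range $R$, data supported in $[-R,R]$, and a scale $\gamma\ge C_0R$. Then for every $n$, every stable point $v\in I^n$ satisfies*
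$$\mathcal E(v)\le\Big(1+\frac{C_0R}{\gamma}\Big)\min_{I^n}\mathcal E .\tag{4.1}$$
*In particular, the local minima of the population loss are exactly the permutations of the true parameter. All its other critical points have two equal coordinates and are strict saddles.*

**Corollary 4.2.** *Consider the CW or SPN model with $p/d\le c_1$, $\sigma^2\le M$ and arbitrary true parameters $v^*\in I^n$. Let the data be the spectral distribution of one sample, and fix $\gamma\ge C(c_1)M$. Then almost surely*
$$\sup_{v\ \mathrm{stable}}W_1(\nu_v,\nu_{v^*})\longrightarrow0\qquad(d\to\infty).$$

A lower bound on $\gamma$ of order $M$ cannot be avoided.

**Theorem 4.3.** *Consider the CW model with $I=[-M,M]$ and $c>1$, or the SPN model with $I=[0,M]$ and $c\ge1$. There is $\epsilon(c)>0$ such that the following holds whenever $0<\gamma\le\epsilon(c)M$. In the SPN case the noise level is a suitable known value with $0<\sigma^2\le M$.*

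*For every even $d$ with $p=cd$ an integer, there is a true parameter with $d/2$ coordinates equal to $M$ whose population loss has a strict local minimum $(s,\dots,s)$ with $|s|\le M/4$. The same holds for the loss of one sample, almost surely for all large $d$.*

Such traps disappear when the noise level is optimized together with the signal, as is done in [14]. Write $\mathcal E(a,\sigma)$ for the excess loss of the SPN model with singular values $|a_1|,\dots,|a_d|$ and noise level $\sigma$.

**Theorem 4.4.** *Fix any $\gamma,r>0$ and $K\ge1$. For each $d$, let $p/d\le K$ and let the data be supported in $[0,K]$. Suppose that $\theta_d=(a^{(d)},\sigma_d)\in[-K,K]^{d+1}$ minimizes $\mathcal E$ over $\{\theta\in\mathbb R^{d+1}:\|\theta-\theta_d\|_\infty\le r\}$.*

*If $\liminf|\sigma_d|>0$, then $\mathcal E(\theta_d)\to0$. If $\gamma$ exceeds a constant depending only on $K$, the condition on $\sigma_d$ is not needed.*

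### 4.2. Optimization

The following flow stays inside the box without projections.

**Theorem 4.5.** *Under the hypotheses of Theorem 4.1, start the flow*
$$\dot v_i=-n\,(v_i-\alpha)(\beta-v_i)\,\partial_i\mathcal E(v)$$
*at any point of $(\alpha,\beta)^n$ with distinct coordinates. Then it converges to a point satisfying (4.1). For the population loss, it converges to a permutation of the true parameter.*

The stochastic algorithm of [14] projects onto a convex parameter set. We use plain gradient steps and the set
$$\Theta_g=\{v\in I^n:\ v_{i+1}-v_i\ge g/n\ \text{ for all } i\},$$
which keeps coordinates from merging. Projection onto $\Theta_g$ is an isotonic regression.

> **Algorithm 1.** Given $N$, put $g=N^{-3/28}$ and choose any $v^0\in\Theta_g$. For $j=0,\dots,N-1$:
>
> 1. Draw a point from $\hat\mu$ and add an independent Cauchy noise of scale $\gamma$. Call the sum $x$.
> 2. Let $v^{j+1}$ be the Euclidean projection onto $\Theta_g$ of $v^j+nN^{-1/2}\,\nabla_v\log u_v(x)|_{v=v^j}$.
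>
> Return $v^J$, where $J$ is uniform on $\{0,\dots,N-1\}$.

**Theorem 4.6.** *Under the hypotheses of Theorem 4.1, for $N\ge N_0$,*
$$\mathbb E\,\mathcal E(v^J)\le\Big(1+\frac{C_0R}{\gamma}\Big)\min_{I^n}\mathcal E+CN^{-1/112}.$$
*The constants $C$ and $N_0$ depend on the model, $R$ and $\gamma$. They do not depend on $n$, the data or the starting point.*

## 5. Theory

### 5.1. Subordination

*Proof of Proposition 3.2.* For the CW model take $\omega=1/G$. Then (3.1) reads $z=\omega+cm$. Hence $\mathcal A=-cm$, $\mathcal B=cm/(1-cm\zeta)$ and $\kappa=c$.

For the SPN model put $g=G_\nu(\omega)=\omega^{-1}+m\omega^{-2}$. Then (3.2) becomes
$$z=\omega(1+tg)^2+(c-1)t(1+tg),\qquad G=\frac g{1+tg}.\tag{5.1}$$
For fixed $m$, the first equation is $z=\omega+(c+1)t+O(1/\omega)$. Inverting it near infinity gives $\mathcal A$. The second equation then gives $\mathcal B$, with $\mathcal B(0,m)=m+ct$.

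For the last family we use a standard resolvent factorization; compare [13, 5]. Put $Q=(z-X)^{-1}$ and $T=YQY^*$. By the implicit function theorem, the equations
$$x=\frac m{1+ym},\qquad \tau\big[(T-y)(1-xT)^{-1}\big]=0$$
define scalars $x$ and $y=z^{-1}+O(z^{-2})$ that are holomorphic in $(1/z,m)$. Define $\mathcal A$ by $\omega=1/y$. For large $z$, the equation $m=\psi_\nu(\omega)$ is solved by contraction, as in the next proof. Then both
$$A_0=(1-yA)^{-1}(A-x),\qquad T_0=(T-y)(1-xT)^{-1}$$
have trace zero. The identity $(1-yA)(1-A_0T_0)(1-xT)=(1-xy)(1-AT)$ gives
$$(1-AT)^{-1}A=(1-xT)^{-1}\sum_{j\ge0}(A_0T_0)^j\,(x+A_0).$$
Insert this in $(z-X-Y^*AY)^{-1}=Q+QY^*(1-AT)^{-1}AYQ$. By freeness, every term that contains $A_0$ has trace zero. Therefore $G=\tau[(z-X-xY^*Y)^{-1}]$, and $\mathcal B(0,m)=\tau(X)+m$. ∎

*Proof of Proposition 3.3.* Let $\nu$ be a probability measure on the complex disc $|s|\le3M/2$. For $|w|\ge6M$ we have $|\psi_\nu(w)|\le2M$ and $|\psi_\nu'(w)|\le4M^2/|w|^2$. So there is $R_0$, independent of $\nu$, such that $m\mapsto\psi_\nu(z+\mathcal A(1/z,m))$ is a contraction of $\{|m|\le2M\}$ for $|z|\ge R_0$.

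The fixed point is holomorphic in $z$, and also in $v$ when $\nu=\nu_v$. In particular, for $\nu$ on $I$, the function $G_{\mu(\nu)}$ extends to $|z|>R_0$. This bounds the support.

Let $(m,\omega)$ and $(\tilde m,\tilde\omega)$ be the solutions for $\nu$ and $\nu'$. Let $\mathcal A_1$ and $\mathcal B_1$ be the divided differences of $\mathcal A$ and $\mathcal B$ between $m$ and $\tilde m$. Then
$$\tilde m-m=\omega^2(G_{\nu'}-G_\nu)(\omega)+\psi_{\nu'}[\omega,\tilde\omega]\,\mathcal A_1\,(\tilde m-m).$$
This proves (3.3) with
$$\kappa\,k_{\nu,\nu'}=\frac{\omega^2}{z^2}\cdot\frac{\mathcal B_1}{1-\mathcal A_1\psi_{\nu'}[\omega,\tilde\omega]}=\kappa+O(1/z).$$
It also gives $|\tilde m-m|\le CW_1(\nu,\nu')$, and the Lipschitz bounds follow. Enlarging $R_0$ gives (3.4).

For the CW and SPN models, scale to $M=1$. The functions $\mathcal A$ and $\mathcal B$ depend analytically on $(c,t)$, so all bounds are uniform on $[1,c_1]\times[0,1]$. ∎

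### 5.2. Gradients

Assume $\gamma\ge10R$. Fix $v$, and write $\nu=\nu_v$, $u=u_v$, $\omega=\omega_\nu$, $k=k_{\nu,\nu}$ and $z=x+i\gamma$. Since $|(\log P)'|\le1/\gamma$, every probability measure $\mu$ on $[-R,R]$ satisfies
$$e^{-R/\gamma}P\le P*\mu\le e^{R/\gamma}P.\tag{5.2}$$

For $E$ holomorphic on $|w|>M$ and vanishing at infinity, define
$$\mathcal TE(x)=\frac\kappa{2\pi i}\Big[k(z)E'(\omega(z))-k(\bar z)E'(\omega(\bar z))\Big].$$
If $E$ is real on the real axis, this equals $\frac\kappa\pi\operatorname{Im}[k(z)E'(\omega(z))]$. Each term is holomorphic in a half-plane and is $O(z^{-2})$, so $\int\mathcal TE\,dx=0$.

With $E_s(w)=1/(w-s)$, set
$$f(s)=-\int\frac qu\,\mathcal TE_s\,dx=\int\frac{u-q}{u}\,\mathcal TE_s\,dx .\tag{5.3}$$
This function is holomorphic on $|s|<9R$ and real for real $s$.

**Lemma 5.1.** *The following hold for any data.*

1. *$\partial_i\mathcal E(v)=f(v_i)/n$. If $v_i=v_j$ and $i\ne j$, then $(\partial_i-\partial_j)^2\mathcal E(v)=2f'(v_i)/n$.*
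2. *$\mathcal TE_s/u$ and its first two $s$-derivatives are bounded and $W_1$-Lipschitz in $\nu$, uniformly in $x$, $s\in I$ and $n$.*
3. *$\mathcal E$ is real-analytic near $I^n$.*

*Proof.* Moving $v_i$ by $h$ changes $G_\nu$ by $-(h/n)E_{v_i}'+O(h^2)$. By (3.3), $\partial_iu=\mathcal TE_{v_i}/n$. Moving two coordinates from $s$ to $s\pm h$ changes $G_\nu$ by $-(h^2/n)\partial_sE_s'+O(h^4)$. It therefore changes $u$ by $(h^2/n)\partial_s\mathcal TE_s+o(h^2)P$. This proves (1).

For (2), the numerators and their Lipschitz constants are $O(|z|^{-2})$. So is the Lipschitz constant of $u$, while $u\asymp|z|^{-2}$.

For (3), the proof of Proposition 3.3 shows that $u_v(x)/P(x)$ extends holomorphically to $|v_i|<3M/2$, with a bound uniform in $x$. By (5.2), its real part stays away from zero in a neighbourhood of $I^n$. ∎

### 5.3. Moving Zeros

Call a rational function $\rho$ *admissible* if
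$$\rho(w)=\exp\int_I\frac{\xi(s)}{w-s}\,ds\qquad(w\notin I)$$
for some real function $\xi$ with $|\xi|\le1$. Whatever its degree, such a function satisfies
$$|\rho(w)-1|\le\frac{CM}{|w|},\qquad|\rho'(w)|\le\frac{CM}{|w|^2}\qquad(|w|\ge2M),\tag{5.4}$$
with an absolute constant $C$.

For $f$ holomorphic near $I$, let $f_\rho$ be $f\rho$ minus the sum of its principal parts. For $v,v^*\in I^n$, let
$$D(s)=\nu_v((-\infty,s])-\nu_{v^*}((-\infty,s]).$$

**Lemma 5.2.** *Let $f$ be holomorphic near $I$ and real on $I$, with $\|f\|_{C^2(I)}\le K$. Let $0\le\delta\le1/2$, and suppose that $v\in I^n$ satisfies:*

* *(S1) $f(v_i)\ge-K\delta^2$ if $v_i<\beta-\delta$, and $f(v_i)\le K\delta^2$ if $v_i>\alpha+\delta$.*
* *(S2) $f'(v_i)\ge-K\delta$ if $v_i,v_j\in(\alpha+\delta,\beta-\delta)$ and $|v_i-v_j|\le\delta$ for some $j\ne i$.*

*Then for every $v^*\in I^n$ there is an admissible $\rho$ such that*
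$$\sup_I|f_\rho|\le C,\qquad\int_If_\rho D\,ds\ge-C\delta^{1/4},$$
*where $C$ depends only on $K$ and $|I|$.*

*Proof.* Let $B_+$ be the interior of $\{f<0,\ D>0\}$ and $B_-$ the interior of $\{f>0,\ D<0\}$. They are disjoint finite unions of intervals. Among their components of length greater than $\delta$, denote those of $B_+$ by $(z_i,y_i)$ and those of $B_-$ by $(y_j',z_j')$. Define
$$\rho(w)=\prod_i\frac{w-y_i}{w-z_i}\ \prod_j\frac{w-y_j'}{w-z_j'} .$$
It is admissible, with $\xi=-1$ on the intervals of the first kind, $\xi=1$ on those of the second kind, and $\xi=0$ elsewhere. Apart from the endpoints, $\rho$ is negative on these intervals and positive on the rest of the real line.

*Step 1: $f$ is small at the poles.* We have $f(z_i)\le0$. If $f(z_i)<0$, then $D$ jumps upward at $z_i$, by maximality of the component. Hence $z_i$ is a coordinate of $v$. Since $z_i<\beta-\delta$, (S1) applies. The points $z_j'$ are treated symmetrically, so
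$$-K\delta^2\le f(z_i)\le0\le f(z_j')\le K\delta^2.\tag{5.5}$$

We claim also that
$$|f[z_i,z_j']|\le2K\delta .\tag{5.6}$$
If $|z_i-z_j'|>\delta$, this follows from (5.5). Otherwise $z_j'\le z_i$, because the two components are disjoint. The values of $D$ are multiples of $1/n$, and $D$ passes from a negative to a positive value across $[z_j',z_i]$. So this interval contains at least two coordinates of $v$. It lies in $(\alpha+\delta,\beta-\delta)$, and (S2) gives $f'\ge-2K\delta$ on it. On the other hand $f[z_i,z_j']\le0$, because $f$ is positive just to the left of $z_j'$ and negative just to the right of $z_i$. This proves (5.6).

*Step 2: the case $\delta=0$.* By (5.5), $f$ vanishes at every pole of $\rho$. By (5.6), it vanishes twice at every double pole. Hence $f_\rho=f\rho$. The function $\rho$ reverses the sign exactly where $fD<0$, so $f_\rho D\ge0$ almost everywhere.

*Step 3: the bound on $f_\rho$.* Since the intervals are disjoint, partial fractions give
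$$\rho(w)=\Big(1-\sum_i\frac{a_i}{w-z_i}\Big)\Big(1+\sum_j\frac{b_j}{w-z_j'}\Big),\qquad a_i,b_j\ge0 .$$
Expanding at infinity shows that $\sum a_i+\sum b_j\le|I|$. We have
$$f_\rho(w)=f(w)-\sum_ia_if[z_i,w]+\sum_jb_jf[z_j',w]-\sum_{i,j}a_ib_jf[z_i,z_j',w].$$
Thus $|f_\rho|\le C$ on $I$, for every $\delta\ge0$.

*Step 4: the case $\delta>0$.* Put $S(s)=\sum_ia_i/|s-z_i|+\sum_jb_j/|s-z_j'|$. Then $|\rho|\le(1+S)^2$. The principal part of $f(w)/((w-z_i)(w-z_j'))$ is
$$\frac{f(z_j')}{(w-z_i)(w-z_j')}+\frac{f[z_i,z_j']}{w-z_i}.$$
Hence (5.5) and (5.6) give
$$|f\rho-f_\rho|\le C\delta^2(S+S^2)+C\delta S .$$

There are at most $|I|/\delta$ poles. Their $\delta^2$-neighbourhoods have total length $O(\delta)$, and the integral of $S$ over the rest of $I$ is $O(\log(1/\delta))$. So the set where $S>\delta^{-1/3}$ or $\operatorname{dist}(s,\partial I)\le\delta$ has measure $O(\delta^{1/3}\log(1/\delta))$.

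Outside this set, $f\rho D$ can be negative only on a component of $B_\pm$ of length at most $\delta$. There $|f|\le2K\delta$, by the argument for (5.5). Consequently $f_\rho D\ge-C\delta^{1/3}$ outside the exceptional set. Integrating over $I$ proves the lemma. ∎

### 5.4. Proof of Main Theorem

**Proposition 5.3.** *Assume the hypotheses of Theorem 4.1. Let $v,v^*\in I^n$, let $f$ be given by (5.3), and let $\rho$ be admissible. If $\int f_\rho D\,ds\ge-\eta$ with $\eta\ge0$, then*
$$\mathcal E(v)\le(1+C_0R/\gamma)\,\mathcal E(v^*)+C_0\eta .$$

*Proof.* All constants in this proof are absolute. Put $\varepsilon=R/\gamma$ and $\nu^*=\nu_{v^*}$. We use the inner product $\langle h_1,h_2\rangle=\int h_1\overline{h_2}\,u^{-1}dx$ and its norm. Define
$$e=q-u,\qquad\Delta=u_{v^*}-u,\qquad L(w)=\int\frac{D(s)}{w-s}\,ds .$$

*Step 1: a duality identity.* For $|w|>2M$, Cauchy's formula gives
$$\rho(w)L(w)=\frac1{2\pi i}\oint_{|s|=2M}\rho(s)L(s)E_s(w)\,ds .$$
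The function $(f\rho-f_\rho)L$ is holomorphic outside $I$ and is $O(s^{-2})$, so its contour integral vanishes. Therefore
$$-\langle e,\mathcal T(\rho L)\rangle=\frac1{2\pi i}\oint f\rho L\,ds=\frac1{2\pi i}\oint f_\rho L\,ds=\int f_\rho D\,ds .\tag{5.7}$$

*Step 2: $\mathcal T(\rho L)$ is close to $\Delta$.* We have $G_{\nu^*}-G_\nu=-L'$. By (3.3),
$$F:=G_{\mu(\nu^*)}-G_{\mu(\nu)}=-\kappa\,k_{\nu,\nu^*}\,L'(\omega),\qquad\Delta=-\tfrac1\pi\operatorname{Im}F(\,\cdot+i\gamma).$$
The function $(x^2+\gamma^2)F(x+i\gamma)^2$ is holomorphic for $\operatorname{Im}x\ge0$ and is $O(x^{-2})$. Its integral over $\mathbb R$ is therefore zero. Taking real parts gives $\int|F|^2/P=2\int(\operatorname{Im}F)^2/P$. With (3.4) and (5.2), this yields
$$\kappa\|L'(\omega)\|\le C\|\Delta\| .$$
By (3.4) and Cauchy's estimate, $|\omega'|\le2$ on the line $\operatorname{Im}z=\gamma$. Integrating along this line from infinity and using $\int u=1$, we obtain
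$$\kappa\sup_x|L(\omega)|\le2\kappa\int|L'(\omega)|\,dx\le C\|\Delta\| .$$
Moreover (5.4) gives $|\rho(\omega)-1|\le C\varepsilon$ and $\|\rho'(\omega)\|\le C\varepsilon$. Since
$$\mathcal T(\rho L)-\Delta=\frac\kappa\pi\operatorname{Im}\Big[\big(k\rho(\omega)-k_{\nu,\nu^*}\big)L'(\omega)+k\rho'(\omega)L(\omega)\Big],$$
we conclude that
$$\|\mathcal T(\rho L)-\Delta\|\le C\varepsilon\|\Delta\| .\tag{5.8}$$

*Step 3: conclusion.* By (5.7) and (5.8), $\langle e,\Delta\rangle\le\eta+C\varepsilon\|e\|\|\Delta\|$. Hence
$$\|e-\Delta\|^2=\|e\|^2-2\langle e,\Delta\rangle+\|\Delta\|^2\ge(1-C^2\varepsilon^2)\|e\|^2-2\eta .$$
By (5.2), all ratios of $q$, $u$ and $u_{v^*}$ are $1+O(\varepsilon)$. Expanding $y\log y-y+1$ at $y=1$ gives
$$\mathcal E(v)=\big(\tfrac12+O(\varepsilon)\big)\|e\|^2,\qquad\mathcal E(v^*)=\big(\tfrac12+O(\varepsilon)\big)\|e-\Delta\|^2 .$$
The proposition follows when $C_0$ is large enough. ∎

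*Proof of Theorem 4.1.* By Lemma 5.1, a stable point satisfies (S1) and (S2) with $\delta=0$. Let $v^*$ be a global minimizer. Lemma 5.2 provides an admissible $\rho$ with $\int f_\rho D\ge0$, and Proposition 5.3 gives (4.1). For the population loss the minimum is zero, which proves the remaining assertions. ∎

*Proof of Corollary 4.2.* Almost surely $\limsup\|Z\|\le1+\sqrt{c_1}$. After enlarging $R$, the sample spectrum therefore lies in $[-R,R]$ for all large $d$. By [14, Section 5.1], each moment of $\hat\mu-\mu(\nu_{v^*})$ tends to zero almost surely. Hence $\mathcal E(v^*)\to0$, by dominated convergence.

Theorem 4.1 and Pinsker's inequality now give $\|u_v-u_{v^*}\|_{L^1}\to0$, uniformly over stable $v$. Along any subsequence on which $\nu_v$, $\nu_{v^*}$, $c$ and $\sigma$ converge, the two limit measures have the same image under the limit model. They coincide by injectivity. ∎

### 5.5. Convergence of the Algorithms

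*Proof of Theorem 4.5.* Put $\chi(s)=(s-\alpha)(\beta-s)$. All coordinates solve the same time-dependent scalar equation $\dot s=-\chi(s)f(s)$. So they remain distinct and interior.

Under the substitution $v_i=\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\sin\theta_i$, the flow becomes a bounded gradient trajectory of a real-analytic function. Such a trajectory converges [21]. Let $v^\infty$ be the limit, and let $f_\infty$ be the function (5.3) at $v^\infty$. We show that $v^\infty$ is stable.

The derivative of $\log\frac{v_i-\alpha}{\beta-v_i}$ tends to $-(\beta-\alpha)f_\infty(v_i^\infty)$. Thus $f_\infty(v_i^\infty)<0$ forces $v_i^\infty=\beta$, and $f_\infty(v_i^\infty)>0$ forces $v_i^\infty=\alpha$.

Suppose that $v_i^\infty=v_j^\infty=s$ is interior. Then the derivative of $\log|v_i-v_j|$ tends to $-\chi(s)f_\infty'(s)$. Since $|v_i-v_j|\to0$, we must have $f_\infty'(s)\ge0$. Theorem 4.1 now applies. ∎

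*Proof of Theorem 4.6.* Use the normalized inner product $(v,w)=n^{-1}\sum v_iw_i$, with norm $|\cdot|$. Then $\nabla\mathcal E(v)=(f(v_i))_i$, and Algorithm 1 takes unbiased gradient steps of size $h=N^{-1/2}$. By Lemma 5.1 there is $K$, independent of $n$ and of the data, that bounds $\|f\|_{C^2(I)}$, the stochastic gradients, and the Lipschitz constant of $\nabla\mathcal E$. Put $\delta=N^{-1/28}$, so that $g=\delta^3$.

*Step 1: a nearly stationary point, following [9].* Let
$$\Psi(v)=\min_{w\in\Theta_g}\{\mathcal E(w)+K|w-v|^2\},$$
and let $\bar v$ be the minimizer. Then
$$(\nabla\mathcal E(v),\bar v-v)\le\mathcal E(\bar v)-\mathcal E(v)+\tfrac K2|\bar v-v|^2\le-\tfrac K2|\bar v-v|^2 .$$
Use $\bar v^j$ as a competitor in $\Psi(v^{j+1})$. Since projection does not increase distances,
$$\mathbb E\,\Psi(v^{j+1})\le\mathbb E\,\Psi(v^j)-K^2h\,\mathbb E|\bar v^j-v^j|^2+K^3h^2 .$$
Summing over $j$ shows that $\lambda:=2K|\bar v^J-v^J|$ satisfies $\mathbb E\lambda\le CN^{-1/4}=C\delta^7$. Thus $\lambda\le\delta^6$ outside an event of probability $O(\delta)$.

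Assume this bound, and write $v=\bar v^J$. By minimality,
$$(\nabla\mathcal E(v),w)\ge-\delta^6|w|\tag{5.9}$$
for every feasible direction $w$ at $v$.

To describe these directions, put $y_i=v_i-(i-1)g/n$. This is a nondecreasing sequence in $[\alpha,\beta']$, where $\beta'=\beta-(n-1)g/n$. A direction $w$ is feasible if it is nondecreasing on each set of indices where $y$ is constant, nonnegative where $y_i=\alpha$, and nonpositive where $y_i=\beta'$.

*Step 2: condition (S1).* Take $w_i=-f(y_i)$, replaced by zero where this violates an endpoint condition. Then $(\nabla\mathcal E(v),w)\le-|w|^2+Kg|w|$. So (5.9) gives $|w|\le C\delta^3$.

Let $b=\max(1,\lfloor\delta n\rfloor)$, so that $b/n\ge\delta/2$. If $b=1$, select all indices. Otherwise divide the indices into consecutive blocks of length $b$, and from every second full block select an index that minimizes $|w_i|$.

In both cases, selected indices differ by at least $b$ and satisfy $|w_i|\le|w|\sqrt{n/b}\le C\delta^{5/2}$. Since $|v_i-y_i|\le\delta^3$, the selected coordinates satisfy (S1).

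*Step 3: condition (S2).* Let $i<j$ be selected, with $v_i,v_j\in(\alpha+\delta,\beta-\delta)$ and $v_j-v_i\le\delta$. Suppose that $f'<-(2K+1)\delta$ at one of these two points.

The set $B=\{l:y_i\le y_l\le y_j\}$ consists of at least $b+1$ consecutive indices. On the convex hull of the corresponding $v_l$ we have $f'\le-\delta$. Let $\bar l$ be the mean of $B$. Put $w_l=(l-\bar l)/n$ on $B$, and $w_l=0$ elsewhere.

This direction is feasible, has sum zero, and satisfies $|w|^2\ge b^3/(12n^3)\ge\delta^3/96$. For $l>l'$ in $B$,
$$f(v_l)-f(v_{l'})\le-\delta g\,(w_l-w_{l'}).$$
Hence $(\nabla\mathcal E(v),w)\le-\delta^4|w|^2$. By (5.9), $|w|\le\delta^2$, which is impossible for small $\delta$. So the selected coordinates satisfy (S2), with constant $2K+1$.

*Step 4: conclusion.* Let $v^*$ be a global minimizer on $I^n$, sorted increasingly. Apply Lemma 5.2 to $f$ and to the selected coordinates of $v$ and $v^*$. Selection changes $D$ by $O(\delta)$ uniformly, and $f_\rho$ is bounded. So $\int f_\rho D\ge-C\delta^{1/4}$ holds for the full vectors too. Proposition 5.3 gives
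$$\mathcal E(v)\le(1+C_0R/\gamma)\,\mathcal E(v^*)+C\delta^{1/4}.$$
Finally, $\mathcal E$ is bounded and Lipschitz, and $\delta^{1/4}=N^{-1/112}$. Taking expectations proves the theorem. ∎

### 5.6. Traps at Small Scales

The traps come from eigenvalue repulsion. A cluster that contains too many parameters predicts a bulk that is too wide, and splitting the cluster widens it further.

*Proof of Theorem 4.3.* The problem is invariant under a common rescaling of $v$, $\sigma^2$ and $\gamma$. So we may fix $\gamma$ and let $M\to\infty$. Take $\gamma=10R$, where $R$ is a range for the model on $[-2,2]$ (CW), or on $[0,2]$ with $t\le1$ (SPN).

Let $a>0$ be small. Give $v^*$ exactly $d/2$ coordinates equal to $M$. In the CW case, set the others equal to $a$. In the SPN case, set the others equal to $1$ and put $\sigma=a$.

*Step 1: reduction to three numbers.* Put $e(s)=\mathcal E(s,\dots,s)$, and let $f_s$ be the function (5.3) at this point. By permutation symmetry and Lemma 5.1, the point is a strict local minimum if
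$$e'(s)=0,\qquad e''(s)>0,\qquad f_s'(s)>0 .\tag{5.10}$$
These numbers depend on the dimensions only through $c$ and the data.

Each of them is an integral of $q$ against a continuous function that vanishes at infinity, uniformly in $s$. Indeed, parameter derivatives of $G$ are $O(z^{-2})$ with real Laurent coefficients. Their imaginary parts on the line are thus $O(|x|^{-3})$, whereas $u\asymp x^{-2}$. So the existence of a solution of (5.10) persists under small perturbations of the data in the vague topology.

*Step 2: the limit $M\to\infty$.* The large coordinates give a perturbation of rank $d/2$ of $W$ (CW) or of $A+\sigma Z$ (SPN). Half of the spectral mass therefore stays in a bounded set, and every vague limit of $\mu(\nu_{v^*})$ has a nonzero Cauchy transform $G$. Passing to the limit in (3.1) and (3.2) gives, respectively,
$$z=\frac1{2G}+\frac{(c-\frac12)a}{1-aG},\qquad\qquad\frac G{1-tG}=\frac1{2(\omega-1)} .$$
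Each equation has only one solution that tends to zero as $z\to i\infty$. Hence the limit is $\frac12\mu_0$, where $\mu_0$ is a law from the same model with ratio $2c-1$. Its parameters are $\nu=\delta_{a/2}$ in the CW case, and $\nu=\delta_1$, $t=a^2/2$ in the SPN case.

It remains to verify (5.10) for the data $\mu_0$.

*Step 3: small $a$.* The means and variances are as follows.

| | mean of $\mu(\delta_s)$ | variance of $\mu(\delta_s)$ | mean of $\mu_0$ | variance of $\mu_0$ |
|---|---|---|---|---|
| CW | $cs$ | $cs^2$ | $(c-\frac12)a$ | $\frac12(c-\frac12)a^2$ |
| SPN | $s+ca^2$ | $2sa^2+ca^4$ | $1+(c-\frac12)a^2$ | $a^2+O(a^4)$ |

Let $d_1$ and $d_2$ be the mean and variance of $\mu(\delta_s)$ minus those of $\mu_0$. Consider values of $s$ for which $d_1=O(a^2)$. Then
$$d_2=\frac{(c-\frac12)(c-1)}{2c}\,a^2+O(a^3)\quad\text{(CW)},\qquad d_2=a^2+O(a^4)\quad\text{(SPN)}.$$
Both measures are supported within $O(a)$ of the mean of $\mu(\delta_s)$. Centre $P$ at that mean. Taylor expansion gives, uniformly in $x$,
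$$\frac{u-q}u=\frac{-d_1P'+\frac12d_2P''}{P}+O(a^3).$$
As $a\to0$ we have $\omega(z)-z\to0$ and $k\to1$, uniformly. Hence $\mathcal TE_s=-\kappa P'+o(1)P$ and $\partial_s\mathcal TE_s=\kappa P''+o(1)P$, where $\partial_s$ acts on $E_s$ only. Since $\int P'P''/P=0$ by parity,
$$e'(s)=\kappa d_1\int\frac{P'^2}P+o(a^2),\qquad f_s'(s)=\frac{\kappa d_2}2\int\frac{P''^2}P+o(a^2).$$
Also $e''(s)=\kappa^2\int P'^2/P+o(1)$.

The quantity $d_1$ is affine in $s$ with slope $\kappa$, so $e'$ has a zero with $|d_1|\le a^2$. At that zero (5.10) holds, provided $a$ is small in terms of $c$. Fix such an $a$, and then take $M$ large.

For fixed $M$, the spectral distribution of the sample converges almost surely to $\mu(\nu_{v^*})$. The last assertion therefore follows from Step 1. ∎

### 5.7. Learning the Noise Level

Write $\nu^t$ for the SPN law with signal $\nu$ and noise variance $t$. We use three facts.

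1. We have $(\nu^s)^t=\nu^{s+t}$. This follows from the limit theorem of [10] by adding two independent noises.
2. The square roots of the quantile functions of $\nu^s$ and $\nu$ differ by at most $(1+\sqrt c)\sqrt s$. This follows from the same theorem and Weyl's inequality.
3. For $s>0$, the law $\nu^s$ has a continuous density on $(0,\infty)$ [11]. Its mean is positive, so its support contains an interval.

**Lemma 5.4.** *Let $\gamma,t>0$, and let $\nu$ be a compactly supported law on $[0,\infty)$ whose support contains an interval. Suppose that the excess loss is stationary at $\nu$ under all displacements $s\mapsto s+h\xi(s)$ with $\xi\in C_c^\infty(0,\infty)$. Then $P*\nu^t=q$.*

*Proof.* Let $\operatorname{Im}z>0$, and take $\sqrt z$ in the first quadrant. The number $\sqrt z\,G(z)$ is the Cauchy transform of a symmetric probability measure at $\sqrt z$. Thus
$$\sqrt z\,(1-tG)\qquad\text{and}\qquad\sqrt z\,(1-tG)-t(c-1)/\sqrt z$$
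lie in the upper half-plane, and their product $\omega$ avoids $[0,\infty)$.

So (5.1), with $g=G_\nu(\omega)$, holds on the whole upper half-plane. It expresses $z$ as a holomorphic function of $\omega$ that is real for $\omega<0$. Therefore $\omega$ is injective and never real. Since $\omega=z-(c+1)t+O(1/z)$, it maps into the upper half-plane. The curve $\Gamma=\omega(\mathbb R+i\gamma)$ stays at a positive distance above $\mathbb R$, and $\Gamma\cup\{\infty\}$ is a smooth Jordan curve on the sphere.

Implicit differentiation of (5.1) shows that a variation $\dot G_\nu$ changes $G(z)$ by $\omega'(z)\dot G_\nu(\omega(z))$. Put $\phi=1-q/(P*\nu^t)$. This real function is smooth on $\mathbb R\cup\{\infty\}$ and vanishes at infinity. Define
$$\mathcal C(w)=\int\frac{\phi(x)\,\omega'(x+i\gamma)}{\omega(x+i\gamma)-w}\,dx .$$
The derivative of the loss along $\xi$ is $-\frac1\pi\int\xi\,\operatorname{Im}\mathcal C'\,d\nu$. Here (3.3) justifies differentiation under the integral for large $|x|$.

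Stationarity gives $\operatorname{Im}\mathcal C'=0$ on an interval, and hence on $\mathbb R$ by analyticity. The function $\mathcal C'$ is bounded on the closed lower half-plane, and both $\mathcal C$ and $\mathcal C'$ vanish at $-i\infty$. By reflection and Liouville's theorem, $\mathcal C=0$ below $\Gamma$.

By the Plemelj jump formula, $\mathcal C/(2\pi i)$ is holomorphic above $\Gamma$, continuous up to $\Gamma\cup\{\infty\}$, and has boundary values $\phi$. These values are real, so the function is constant. Therefore $\phi=0$. ∎

*Proof of Theorem 4.4.* By symmetry, assume that $a^{(d)}$ is nonnegative and sorted, and that $\sigma_d\ge0$. It suffices to consider a subsequence along which $p/d$ and the data converge, $\sigma_d\to\sigma$, and the empirical law of the $(a_i^{(d)})^2$ converges to some $\nu$. The excess loss is jointly continuous in these quantities, by dominated convergence.

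Let $Q$ be the square root of the quantile function of $\nu$. Consider another pair $(\tilde\nu,\tilde\sigma)$ with $\|\tilde Q-Q\|_\infty<r$ and $|\tilde\sigma-\sigma|<r$. It is the limit of the competitors
$$a_i^{(d)}+(\tilde Q-Q)\Big(\frac{i-1/2}{d}\Big),\qquad\sigma_d+\tilde\sigma-\sigma .$$
So $(\nu,\sigma)$ minimizes the limiting loss among all such pairs.

Suppose that $\sigma>0$. For small $s>0$, the pair $(\nu^s,\sqrt{\sigma^2-s})$ lies strictly inside this neighbourhood, by fact 2. It has the same loss, by fact 1. It is therefore also a local minimizer. By fact 3 and Lemma 5.4, its loss is zero.

Now suppose that $\sigma=0$ and that $\gamma$ is large. Apply Theorem 4.1 on $I=[0,K^2+K]$, with the noise level fixed at $\sigma_d$. It bounds $\mathcal E(\theta_d)$ by twice the loss at the vector of $d$ quantiles of the data. That loss tends to zero, because $\sigma_d\to0$. ∎

## 6. Discussion

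**Choice of the Scale.** The experiments of [14] found faster progress at small $\gamma$. Theorems 4.1 and 4.3 show what this speed can cost, and they suggest starting at a scale that is a large multiple of the range.

The scale can then be lowered safely. An estimate that is consistent in $W_1$ has excess loss tending to zero at every fixed scale. Any further descent at that scale keeps it consistent, by the compactness argument of Corollary 4.2.

**Unknown Noise Level.** Theorem 4.6 allows arbitrary data, so it applies when $\sigma$ is wrong. Running Algorithm 1 on a grid of noise levels and keeping the best output therefore approximates the joint minimum within the same factor, up to an error that vanishes with the mesh and with $1/N$.

**Limitations.** We have not optimized $C_0$ or the exponent $1/112$, and we report no experiments. Theorem 4.6 concerns plain gradient steps, whereas the experiments of [14] use Adam. Theorem 4.3 does not cover the square CW model. Theorem 4.4 allows local minima whose basins shrink as $d\to\infty$.

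## 7. Conclusion

Cauchy noise was introduced to make the spectral density of a random matrix model smooth and computable. At a large enough scale it also removes every spurious local minimum of the population loss, in every dimension. A scale of that order is necessary.

Three questions remain. The first is the exact threshold between Theorems 4.1 and 4.3. The second is whether Theorem 4.4 holds at small scales when $\sigma_d\to0$, which is a question about ordinary Cauchy mixtures. The third is what happens for general polynomial models in which the unknown matrix appears several times, so that the subordination function is matrix-valued.
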